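\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\PReg}{\mathrm{PReg}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\title{No-Regret Coordination of a Two-Echelon Supply Chain\\ Is Linearly Manipulable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
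\maketitle

\begin{abstract}
Zhang, Chen, Luo and Wang showed that a retailer and a supplier facing an unknown demand distribution can learn the optimal base-stock levels under a shortage-penalty contract, each with sublinear regret against fixed base-stock levels. We ask whether the retailer's guarantee can be extended to all ordering policies. When the distribution is known, a simple protocol limits his gain from any deviation to $\order(\sqrt T)$. When the distribution must be learned through the retailer, we prove that \emph{every} protocol that converges to the optimal levels and gives the supplier sublinear regret lets him gain $\Omega(T)$. His gain can approach half of the optimal cost of the whole chain. On some instances it stays linear even if the optimal levels, the optimal contract coefficient and any fixed number of demand moments are public. In the proof, the retailer uses a small inventory buffer to turn his demands, online, into an exactly i.i.d.\ sample from a different distribution.
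\end{abstract}

\section{Introduction}
In many supply chains the supplier never sees the customers. What she knows about the market comes from a retailer, whose interests differ from hers. Contracts are the usual remedy, and the two-echelon model of Cachon and Zipkin~\cite{CZ} is a standard place to study them. A retailer (Agent 1, \emph{he}) serves i.i.d.\ demand and orders from a supplier (Agent 2, \emph{she}). Suppose she pays him a suitable amount $\omega^*$ for each unit that she ships late. Then the base-stock levels $(s_1^*,s_2^*)$ that minimize the total cost are also the best base-stock levels for each agent.

The coefficient $\omega^*$ depends on the demand distribution $\calD$. Zhang, Chen, Luo and Wang~\cite{ZCLW} gave a protocol that learns it over $T$ rounds. Their levels converge to $(s_1^*,s_2^*)$, Agent 2 has regret $\order(\log^3T)$, and Agent 1 has regret $\wt\order(T^{3/4})$. Both regrets are measured against fixed base-stock levels.

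For a central planner this benchmark loses nothing, because base-stock policies are optimal~\cite{CS}. For a retailer who is paid for shortages it does lose something, since he can profit by padding his order whenever the supplier is already out of stock. To keep him honest, a protocol has to watch his orders and react to them. The relevant quantity is then his \emph{policy regret}: the most he can gain by another ordering policy, with these reactions taken into account.

We study whether the guarantee of~\cite{ZCLW} can be improved to sublinear policy regret. In~\cite{ZCLW}, Agent 2 sees only orders, while a contract maker is given the realized demands. We consider the case in which the contract maker gets these data from Agent 1 and cannot verify them. We also consider an ideal contract maker who knows $\calD$ and announces $(s_1^*,s_2^*,\omega^*)$. There is reason to expect a positive answer, because orders are real goods and every difference between orders and demands accumulates in the retailer's inventory. We show that the answer is negative in both cases.

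\subsection{Techniques and Results}
\textbf{Techniques.} We first show that convergence and low regret for Agent 2 determine her average loss $K(\calD)$, whatever the protocol. Agent 1 would therefore like to pose as an honest retailer whose distribution $\wt\calD$ has larger $K$.

The obstacle is that a linear gain needs $\wt\calD$ to be at a fixed distance from $\calD$. Mapping each demand separately to a fake one makes his inventory a random walk, at a cost of order $T^{3/2}$. Pulling the inventory back by ordinary feedback creates correlations that the supplier can detect. We give a randomized feedback rule whose output is exactly i.i.d.\ and whose inventory error has a bounded fourth moment at all times. Applied to the demands in a window of width $2\ell$ around $s_2^*$, it raises $K$ by order $\ell$ and costs only $\order(\ell^2)$ per round.

\textbf{Our results.} Theorem~\ref{thm:main} gives a linear lower bound at every distribution in the interior of the class, even if the protocol only has to work for that distribution and one other. Theorem~\ref{thm:size} shows that the gain can be nearly half of the optimal total cost. Theorem~\ref{thm:oracle} treats the ideal contract maker. Propositions~\ref{prop:known} and~\ref{prop:two} show that the lower bound disappears if $\calD$ is known or if either requirement on the protocol is dropped. See Table~\ref{tab}.

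\begin{table}[t]
\centering
\caption{Summary of results. The quantities $\Err_T$, $\Reg_{T,2}$ and $\PReg_T$ are defined in Section~\ref{sec:prelim}.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Known upstream, besides orders and messages & Required to be $o(T)$ & Best $\PReg_T$\\\hline
nothing & $\Err_T$ and $\Reg_{T,2}$ & $\Theta(T)$\\
$s_1^*,s_2^*,\omega^*$ and the first $n$ moments & $\Err_T$ and $\Reg_{T,2}$ & $\Theta(T)$ on some instances\\
$s_1^*,s_2^*,\omega^*$ and $K$ & $\Err_T$ and $\Reg_{T,2}$ & $\order(\sqrt T)$\\
nothing (penalty cap large enough) & either one alone & $o(T)$\\\hline
\end{tabular}
\end{table}

\subsection{Related Works}
The closest work is~\cite{ZCLW}, whose dynamics, contract and supplier regret we use. Coordination under a known distribution is surveyed in~\cite{Cachon}. Inflated orders in times of shortage are a classical theme~\cite{LPW}. Caldentey et al.~\cite{CGH} design linear ordering rules that shape the supplier's forecasts. Learning with wholesale-price contracts is studied in~\cite{CB,ZZH,DSV}. Recent lower bounds for inventory learning~\cite{ASU,QSZ} concern the statistical difficulty faced by a single decision maker. We know of no earlier lower bound on the incentive to deviate in the model of~\cite{ZCLW}.

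The term policy regret comes from~\cite{ADT}, and deterrence by monitoring a cumulative statistic goes back to Radner~\cite{Radner}. Lower bounds in which one type of agent imitates another are well known~\cite{ARS}. A recent example is~\cite{GBB}, where the imitator adds a constant to his action. Our argument has the same outline. The new difficulty is to find an affordable imitation when goods must be conserved.

Our feedback rule extends a battery-charging policy of Li, Khisti and Mahajan~\cite{LKM}, whose output is i.i.d.\ with the \emph{same} law as its input. Their sampling rule is the case $\eps=0$ of Algorithm~\ref{alg:conv}. Strong approximation~\cite{KMT} keeps random walks with different step laws close, but it uses future steps, which a retailer does not know.

\section{Preliminary}\label{sec:prelim}
\textbf{Notations.} Write $x^+=\max\{x,0\}$ and $v_{1:n}=(v_1,\dots,v_n)$. The variables $X,X'$ are independent with law $\calD$, which has density $\phi$, distribution function $\Phi$ and mean $\mu$. Objects that belong to a second distribution $\wt\calD$ carry a tilde. Constants in $\order(\cdot)$ may depend on the instance, but not on $T$, the protocol or its accuracy.

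The unit holding costs are $h_1>h_2>0$ and the unit backorder cost is $p_1>0$. Put $\lambda=h_1+p_1$ and $q=(h_2+p_1)/\lambda$. The first assumption is that of~\cite{ZCLW}.

\begin{assumption}\label{as:1}
$\calD$ is supported on $[d,D]$, where $0<d<D$, and $0<\gamma\le\phi\le\Gamma$ on this interval.
\end{assumption}

The cost per round of the whole chain under base-stock levels $(s_1,s_2)$ is
\[
H(s_1,s_2)=\E\big[h_2(s_2-X)^++G(s_1-(X-s_2)^+)\big],\qquad G(y)=\E\big[h_1(y-X)^++p_1(X-y)^+\big].
\]
Its minimum $H^*$ is attained at $s_1^*=\Phi^{-1}(q)$ and $s_2^*=S^*-s_1^*<D$, where $S^*$ is the unique solution of
\begin{equation}\label{eq:A}
A(S)=h_2/\lambda,\qquad A(S)\triangleq\E\big(q-\Phi(S-X)\big)^+=\PP(X'\le s_1^*,\ X+X'>S);
\end{equation}
see Lemma~\ref{lem:cs}. We exclude the case in which an optimal supplier never has stock left over.

\begin{assumption}\label{as:2}
$s_2^*>d$.
\end{assumption}

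For fixed costs and fixed $d,D,\gamma,\Gamma$, let $\calF$ be the class of distributions that satisfy both assumptions. The ideal contract coefficient is $\omega^*=h_2\Phi(s_2^*)/(1-\Phi(s_2^*))\le p_1$. Under it, Agent 2's share of $H^*$ is
\begin{equation}\label{eq:K}
K\triangleq h_2\E(s_2^*-X)^++\omega^*\E(X-s_2^*)^+=h_2\big(\E[X\mid X>s_2^*]-\mu\big).
\end{equation}
The second expression follows from $h_2+\omega^*=h_2/(1-\Phi(s_2^*))$.

\paragraph{Online protocols}
We refer to Agent 2 and the contract maker together as the \emph{upstream side}. Let $y_t$ be Agent 1's inventory position after he orders in round $t$, and let $z_t$ be his net stock when demand arrives. For definiteness, $y_0=z_1=d$ and $x_0=o_0=0$. Fix any constant $\bar\omega\ge p_1$. Round $t$ has three steps.
\begin{itemize}
\item The upstream side announces Agent 2's stock $x_t\ge(x_{t-1}-o_{t-1})^+$ and a coefficient $\omega_t\in[0,\bar\omega]$.
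\item A fresh demand $d_t\sim\calD$ arrives. Only Agent 1 sees his demands and his inventory.
\item Agent 1 orders $o_t\in[0,3D]$ and may send any message, such as a demand report. Then
\[
y_t=y_{t-1}-d_t+o_t,\qquad z_{t+1}=y_t-(o_t-x_t)^+.
\]
\end{itemize}
The losses are
\[
L_{t,1}=h_1(z_t-d_t)^++p_1(d_t-z_t)^+-\omega_t(o_t-x_t)^+,\qquad
L_{t,2}=h_2(x_t-o_t)^++\omega_t(o_t-x_t)^+.
\]
Our $z_t$ and $x_t$ are $\wh s_{t,1}$ and $\wh s_{t,2}$ in~\cite{ZCLW}. The cap on orders rules out the trivial deviation of one enormous final order.

A \emph{protocol} consists of an upstream rule and a recommended policy for Agent 1. Both may be randomized and may depend on $T$, on the costs and on everything observed so far. Our lower bounds even allow the recommended policy, though not the upstream rule, to depend on $\calD$. When Agent 1 follows the recommendation, define
\begin{align*}
\Err_T&=\E\sum_{t=1}^T\big(|y_t-s_1^*|+|x_t-s_2^*|\big),\\
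\Reg_{T,2}&=\E\sum_{t=1}^TL_{t,2}-\min_{s\ge0}\E\sum_{t=1}^T\big(h_2(s-o_t)^++\omega_t(o_t-s)^+\big).
\end{align*}
For $\eta\in[1/T,1]$, the protocol is \emph{$\eta$-accurate at $\calD$} if both quantities are at most $\eta T$. The guarantees in~\cite[Theorem 3.4 and its proof]{ZCLW} correspond to $\eta=\wt\order(T^{-1/4})$. Agent 1's policy regret is
\[
\PReg_T=\E\sum_{t=1}^TL_{t,1}-\inf_{\pi}\E^{\pi}\sum_{t=1}^TL_{t,1}.
\]
Here $\pi$ ranges over his randomized nonanticipating policies, played against the same upstream rule. Like the benchmark in~\cite{ZCLW}, $\pi$ may depend on $\calD$. An accurate protocol trivially has $\PReg_T=\order(T)$.

\section{Main Results}
\subsection{Known Demand Distribution}\label{sec:known}
We first explain why the upstream side has to react. The regret of Agent 1 in~\cite{ZCLW} evaluates a comparator against the realized sequence $(x_t,\omega_t)$. Under that definition, comparators with two order-up-to levels already force linear regret.

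\begin{proposition}\label{prop:frozen}
For each $\calD\in\calF$ there are $\theta,c>0$ with the following property. If $\Err_T\le\eta T$, then against the realized sequence $(x_t,\omega_t)$ the policy $y_t=s_1^*+\theta\,\I\{d_t>s_2^*\}$ beats the recommended policy by $(c-\order(\eta))T$ in expectation. This holds even if the upstream side knows $\calD$ and sees all past demands.
\end{proposition}

When $\calD$ is known, a simple reaction deters this and every other deviation. No policy lowers the cost of the chain below $H^*$ per round, so whatever Agent 1 gains must come from Agent 2. She can protect herself by giving up once she has lost $KT$ in total.

\begin{proposition}\label{prop:known}
For $\calD\in\calF$, there is a protocol that depends on $\calD$ only through $(s_1^*,s_2^*,\omega^*,K)$ and for which $\Err_T$, $\Reg_{T,2}$ and $\PReg_T$ are all at most $\order(\sqrt T)$.
\end{proposition}

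Both propositions are proved in Appendix~\ref{app:known}.

\subsection{Unknown Demand Distribution}\label{sec:unknown}
One might now hope to estimate $K$ from the orders while testing them for signs of manipulation. We show that no such scheme works. All proofs are in Appendix~\ref{app:unknown}. The first step is that accuracy leaves no freedom in how the cost is shared.

\begin{lemma}\label{lem:share}
Let a protocol be $\eta$-accurate at $\calD\in\calF$, and put $\zeta_t=s_1^*-(d_t-s_2^*)^+$. If Agent 1 follows the recommendation, then $\E\sum_t|z_{t+1}-\zeta_t|=\order(\eta T)$ and
\[
\frac1T\E\sum_t\omega_t(o_t-x_t)^+=\omega^*\E(X-s_2^*)^++\order(\sqrt\eta),\qquad
\frac1T\E\sum_tL_{t,1}=H^*-K+\order(\sqrt\eta).
\]
\end{lemma}

Next we build the device that changes the law of an i.i.d.\ stream. Fix an integer $k\ge16$ and a smooth function $\beta$ with compact support in $(-1,1)$. Let $\psi=\beta^{(k)}$ and $\Psi=\beta^{(k-1)}$, so that the moments of $\psi$ of order below $k$ vanish. Let $u$ be the uniform density on $[-1,1]$. We convert inputs with density $u$ into outputs with density $f=u+\eps\psi$, and keep the difference in a buffer $W_n$.

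The idea is to prescribe the posterior density $\rho_n$ of the buffer given the outputs. With $\psi_j=\psi*u^{*j}$ (so $\psi_0=\psi$), set
\begin{equation}\label{eq:rho}
\rho_0(w)=\tfrac52(1+|w|)^{-6},\qquad
\rho_n(w\mid v_{1:n})=\rho_0(w)-\eps\sum_{j=0}^{n-1}(\rho_0*\psi_j)(w+v_{n-j}+\dots+v_n).
\end{equation}
Each step adds one signed correction, which accounts for the difference between $f$ and $u$. Old corrections are smoothed by later inputs and decay polynomially. The tails of $\rho_0$ are heavy enough to dominate all of them along every output history.

\begin{algorithm}[t]
\caption{Converter}\label{alg:conv}
\textbf{Initialize:} draw $W_0$ with density $\rho_0$.

\textbf{On the $n$-th input} $U_n\in[-1,1]$:
\begin{enumerate}
\item Set $Z_n=W_{n-1}+U_n$.
\item Output $V_n\in[-1,1]$, drawn with density proportional to $v\mapsto f(v)\,\rho_n(Z_n-v\mid V_{1:n-1},v)$.
\item Set $W_n=Z_n-V_n$.
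\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:conv}
There is $\eps>0$, depending only on $\psi$ and satisfying $\eps\|\psi\|_\infty\le1/4$, for which Algorithm~\ref{alg:conv} is well defined and has the following property. If the inputs are i.i.d.\ with density $u$, then the outputs are i.i.d.\ with density $f$, and for every $n\ge0$,
\[
\E[W_n\mid V_{1:n}]=0,\qquad \E W_n^4\le2 .
\]
\end{lemma}

We use this $\eps$ from now on. The buffer has constant size while $\eps$ is small, so converting all demands need not pay. Agent 1 therefore converts only demands that fall in one or two disjoint windows $J_i=[c_i-\ell,c_i+\ell]\subset(d,D)$, which scales the buffer by $\ell$. Given numbers $0<a_i\le\inf_{J_i}\phi$, let $\wt\calD$ have density
\begin{equation}\label{eq:fake}
\wt\phi(x)=\phi(x)+2\eps\sum_ia_i\,\psi\Big(\frac{x-c_i}{\ell}\Big).
\end{equation}
It has the same mean as $\calD$. Write $(\wt s_1,\wt s_2)$ for its optimal levels. Algorithm~\ref{alg:imp} is the resulting deviation.

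\begin{algorithm}[t]
\caption{Impersonation policy for Agent 1}\label{alg:imp}
\textbf{Initialize:} an independent copy of Algorithm~\ref{alg:conv} for each window $J_i$.

\textbf{In round $t$:}
\begin{enumerate}
\item If $d_t\in J_i$, then with probability $a_i/\phi(d_t)$ feed $(d_t-c_i)/\ell$ to copy $i$, receive its output $V$, and set $\wt d_t=c_i+\ell V$. In all other cases set $\wt d_t=d_t$.
\item Place the order and send the message that the recommended policy would choose if the distribution were $\wt\calD$ and the demands had been $\wt d_{1:t}$.
\end{enumerate}
\end{algorithm}

His true inventory exceeds the fictitious one by $Y_t=\sum_{j\le t}(\wt d_j-d_j)$. Put $\wt\zeta_t=\wt s_1-(\wt d_t-\wt s_2)^+$. The deviation has two costs, one for running the chain on the wrong distribution and one for carrying the buffer:
\[
\Delta=\E\big[h_2(\wt s_2-\wt X)^++G(\wt s_1-(\wt X-\wt s_2)^+)\big]-H^*,\qquad
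R=\sup_t\E\big[G(\wt\zeta_t+Y_t)-G(\wt\zeta_t)-G'(\wt\zeta_t)Y_t\big].
\]
Here $G$ and $H^*$ belong to the true distribution $\calD$.

\begin{lemma}\label{lem:imp}
Under Algorithm~\ref{alg:imp}, the $\wt d_t$ are i.i.d.\ with law $\wt\calD$, and $(\E Y_t^4)^{1/4}\le6\ell$ for all $t$. If $\calD,\wt\calD\in\calF$ and the protocol is $\eta$-accurate at both, then under $\calD$,
\[
\PReg_T\ge\big(\wt K-K-\Delta-R-\order(\sqrt\eta)\big)T .
\]
\end{lemma}

In particular, everything that the upstream side sees has exactly the law of an honest run under $\wt\calD$, so no test can separate the two. A single window at $s_2^*$ now gives our main theorem.

\begin{theorem}\label{thm:main}
Let $\calD\in\calF$ satisfy $\gamma<\inf_{[d,D]}\phi$ and $\sup_{[d,D]}\phi<\Gamma$. There are $\wt\calD\in\calF$ and constants $c,C>0$ such that, for every $T$, every protocol that is $\eta$-accurate at $\calD$ and at $\wt\calD$ satisfies
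\begin{equation}\label{eq:main}
\PReg_T\ge(c-C\sqrt\eta)\,T\qquad\text{under }\calD.
\end{equation}
Hence no sequence of protocols keeps $\Err_T$, $\Reg_{T,2}$ and $\PReg_T$ all below $o(T)$ throughout $\calF$.
\end{theorem}

For example, take the uniform distribution on $[1,4]$ and $(h_1,h_2,p_1)=(0.3,0.1,0.5)$, one of the experiments in~\cite{ZCLW}. Then $(s_1^*,s_2^*)=(3.25,2.5)$, and the theorem applies whenever $\gamma<1/3<\Gamma$.

The constant $c$ from this general argument is small. When demand is concentrated near $s_2^*$, however, a slight distortion changes the contract substantially.

\begin{theorem}\label{thm:size}
For every $\alpha<1/2$ there are costs, a class $\calF$ and $\calD,\wt\calD\in\calF$ for which \eqref{eq:main} holds with $c\ge\alpha H^*$.
\end{theorem}

These two deviations work by raising the learned coefficient. A contract maker who sees the true demands, as in~\cite{ZCLW}, prevents that. Yet announcing the right coefficient is not enough. With two windows, Agent 1 can increase the average shortage while leaving all three optimal parameters exactly where they were.

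\begin{theorem}\label{thm:oracle}
For every $n$ there are costs, a class $\calF$ and $\calD,\wt\calD\in\calF$ with the same $(s_1^*,s_2^*,\omega^*)$ and the same first $n$ moments, for which \eqref{eq:main} holds with $c>0$. The lower bound thus applies to protocols that are given all of these numbers in advance.
\end{theorem}

By Proposition~\ref{prop:known}, announcing the one further number $K$ brings the policy regret down to $\order(\sqrt T)$. Finally, none of the three requirements in Theorem~\ref{thm:main} is redundant.

\begin{proposition}\label{prop:two}
Suppose $\bar\omega>2\Gamma D(h_2+p_1)^2/h_2$. For any two of $\Err_T$, $\Reg_{T,2}$ and $\PReg_T$, there is a protocol with no knowledge of $\calD$ that keeps both below $o(T)$ for every $\calD\in\calF$.
\end{proposition}

\section{Conclusion and Future Directions}
The retailer's guarantee in~\cite{ZCLW} cannot be extended to all ordering policies when demand information reaches the upstream side only through him. Our lower bounds on policy regret do not apply if the upstream side can audit his sales or inventory, and they concern the shortage-penalty contract only. Other contracts can be tested in the same way, since the form of the payment enters only through Lemma~\ref{lem:share}.

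We leave three questions open. Our buffer has a bounded fourth moment but unbounded support, and we have not determined the gain under a hard storage limit. The examples in Theorems~\ref{thm:size} and~\ref{thm:oracle} have large $\Gamma/\gamma$, and we do not know whether announcing $(s_1^*,s_2^*,\omega^*)$ suffices for nearly uniform demand. We also do not know whether the rate in Proposition~\ref{prop:known} is optimal.

\appendix
\section{Omitted proofs in Section~\ref{sec:known}}\label{app:known}
Throughout the appendices, $g(y)=G(y)-h_2y$ and $\bar g(y)=g(\min\{y,s_1^*\})$. Thus $g'=\lambda(\Phi-q)$, and $g$ is minimized at $s_1^*$. Since $d_{t+1}$ is independent of $z_{t+1}$, every policy satisfies
\begin{equation}\label{eq:loss}
\E\sum_{t=1}^TL_{t,1}=G(z_1)+\E\sum_{t=1}^{T-1}G(z_{t+1})-\E\sum_{t=1}^T\omega_t(o_t-x_t)^+.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:frozen}}
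Replace $x_t$ by $s_2^*$ for both policies, and replace the recommended $y_t$ by $s_1^*$. Since $o_t=d_t+y_t-y_{t-1}$ and the losses are Lipschitz, the expected totals change by $\order(\eta T)$.

Let $I_t=\I\{d_t>s_2^*\}$ and $0<\theta\le d$. For $t\ge2$ the comparator orders $d_t+\theta(I_t-I_{t-1})$, which is feasible. Checking the four values of $(I_{t-1},I_t)$ gives
\[
(o_t-s_2^*)^+=(d_t-s_2^*)^++\theta I_t(1-I_{t-1}),\qquad z_{t+1}=\zeta_t+\theta I_tI_{t-1},
\]
where $\zeta_t=s_1^*-(d_t-s_2^*)^+$. So he is never paid less than under the level $s_1^*$. By \eqref{eq:A},
\[
\E[G'(\zeta_t)I_t]=h_2(1-\Phi(s_2^*))-\lambda A(S^*)=-h_2\Phi(s_2^*).
\]
As $G'$ is $\lambda\Gamma$-Lipschitz and $I_{t-1}$ is independent of $d_t$,
\[
\E G(\zeta_t)-\E G(z_{t+1})\ge\theta h_2\Phi(s_2^*)(1-\Phi(s_2^*))-\lambda\Gamma\theta^2/2.
\]
This is positive for small $\theta$, because $d<s_2^*<D$. \qed

\subsection{Proof of Proposition~\ref{prop:known}}
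Recommend $y_t=s_1^*$. Let $\Sigma_t=\sum_{j\le t}\big(h_2(s_2^*-o_j)^++\omega^*(o_j-s_2^*)^+\big)$. Let $\tau$ be the first round with $\Sigma_\tau\ge KT$, or $T$ if there is none. For $t\le\tau$ use $(x_t,\omega_t)=(s_2^*,\omega^*)$. For $t>\tau$ use $\omega_t=0$ and $x_t=(x_{t-1}-o_{t-1})^+$.

\emph{Any policy.} We have $\Sigma_\tau\le KT+\order(1)$, so \eqref{eq:loss} gives
\[
\E\sum_tL_{t,1}\ge\E\sum_{t=1}^{T-1}\Big(G(z_{t+1})+h_2(x_t-o_t)^+\I\{t\le\tau\}\Big)-KT-\order(1).
\]
The event $\{t\le\tau\}$ is determined before $d_t$ is drawn. On it, the summand has conditional mean at least $H^*$ by Lemma~\ref{lem:cs}(iii). For $t>\tau$ we have $z_{t+1}=y_{t-1}-d_t+\min\{x_t,o_t\}$, and $\sum_{t>\tau}\min\{x_t,o_t\}\le D$. Dropping these minima changes the sum by $\order(1)$, and $G(y_{t-1}-d_t)$ has conditional mean $H(y_{t-1},0)\ge H^*$. So every policy loses at least $(H^*-K)T-\order(1)$.

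\emph{The recommended policy.} Now $o_t=d_t$ for $t\ge2$, so the increments of $\Sigma_t$ after the first are i.i.d.\ and bounded, with mean $K>0$. By Wald's identity,
\[
K\,\E\tau+\order(1)=\E\Sigma_\tau\ge\E\min\{KT,\Sigma_T\}\ge KT-\order(\sqrt T).
\]
Hence $\E(T-\tau)=\order(\sqrt T)$. Without stopping, $\Err_T$ would be $0$ and Agent 1 would lose $(H^*-K)T+\order(1)$. Stopping changes each by $\order(\E(T-\tau))$. Finally, $s_2^*$ minimizes Agent 2's conditional expected loss in rounds $2\le t\le\tau$, and each other round adds at most $\order(1)$ to her regret. \qed

\section{Omitted proofs in Section~\ref{sec:unknown}}\label{app:unknown}
\subsection{Proof of Lemma~\ref{lem:share}}
Since $o_t-d_t=y_t-y_{t-1}$, we have $\E\sum_t|o_t-d_t|=\order(\eta T)$. The bound on $z_{t+1}-\zeta_t$ follows.

Let $w=\frac1T\sum_t\E\omega_t$ and $F(s)=h_2\E(s-X)^++w\E(X-s)^+$. The coefficient $\omega_t$ is bounded and independent of $d_t$. Therefore, up to errors $\order(\eta)$, the average payment is $w\E(X-s_2^*)^+$, Agent 2's average loss is $F(s_2^*)$, and her benchmark at level $s$ is $F(s)$, uniformly in $s$.

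The function $F$ is nonincreasing on $(-\infty,d]$, so her regret bound gives $F(s_2^*)-\min_{\mathbb R}F=\order(\eta)$. Since $F'$ is $(h_2+\bar\omega)\Gamma$-Lipschitz, this implies $F'(s_2^*)^2=\order(\eta)$. But
\[
F'(s_2^*)=(h_2+w)\Phi(s_2^*)-w=(\omega^*-w)(1-\Phi(s_2^*)).
\]
So $w=\omega^*+\order(\sqrt\eta)$, which proves the claim about payments. The last claim follows from \eqref{eq:loss} and $\E G(\zeta_t)=H^*-h_2\E(s_2^*-X)^+$. \qed

\subsection{Proof of Lemma~\ref{lem:conv}}
\emph{The corrections are summable.} The Fourier transform of $u$ is $\sin\xi/\xi$. Its modulus is at most $e^{-\xi^2/6}$ for $|\xi|\le2$ and at most $1/2$ elsewhere. As $\wh\beta$ is rapidly decreasing,
\[
\|\psi_j\|_\infty\le\int|\xi|^k\,|\wh\beta(\xi)|\,\Big|\frac{\sin\xi}{\xi}\Big|^j\mathrm d\xi=\order\big((j+1)^{-(k+1)/2}\big).
\]
The support of $\psi_j$ lies in $[-j-1,j+1]$, so $\|\psi_j\|_1=\order((j+1)^{-(k-1)/2})$. Because $k\ge16$, the sum $\Lambda=\sum_{j\ge0}(2j+3)^6\|\psi_j\|_1$ is finite. Choose $\eps>0$ with $\eps\Lambda\le1/2$ and $\eps\|\psi\|_\infty\le1/4$. Then $f$ is a probability density.

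\emph{Each $\rho_n$ is a centered density.} For all real $w,a$ we have $\rho_0(w+a)\le(1+|a|)^6\rho_0(w)$. If $v_1,\dots,v_n\in[-1,1]$, then $|v_{n-j}+\dots+v_n|\le j+1$, and so
\[
\big|(\rho_0*\psi_j)(w+v_{n-j}+\dots+v_n)\big|\le(2j+3)^6\|\psi_j\|_1\,\rho_0(w).
\]
Hence $\frac12\rho_0\le\rho_n(\cdot\mid v_{1:n})\le\frac32\rho_0$. The function $\psi$ has zero integral and zero first moment. The same is then true of $\rho_0*\psi_j$ and its translates. So $\rho_n(\cdot\mid v_{1:n})$ is a probability density with mean zero. Its fourth moment is at most $\frac32\int w^4\rho_0(w)\,\mathrm dw=\frac32$.

\emph{The densities are consistent with conservation.} Put $w=z-v$ and $v_n=v$ in \eqref{eq:rho}. Then $v$ cancels from the argument of every correction. Integrating against $f(v)$ gives
\begin{align}
\int f(v)\rho_n(z-v\mid v_{1:n-1},v)\,\mathrm dv
&=(\rho_0*f)(z)-\eps(\rho_0*\psi)(z)-\eps\sum_{j=1}^{n-1}(\rho_0*\psi_j)(z+v_{n-j}+\dots+v_{n-1})\nonumber\\
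&=\big(\rho_{n-1}(\cdot\mid v_{1:n-1})*u\big)(z).\label{eq:cons}
\end{align}
The last step uses $f-\eps\psi=u$ and $\psi_j=\psi_{j-1}*u$. This identifies the normalizing constant in Algorithm~\ref{alg:conv} and shows that it is positive.

\emph{Induction.} We claim that $(V_{1:n},W_n)$ has density $f(v_1)\cdots f(v_n)\rho_n(w\mid v_{1:n})$. This holds for $n=0$. Suppose it holds for $n-1$, and condition on $V_{1:n-1}$. As $U_n$ is independent of the past, $Z_n$ has density \eqref{eq:cons}. By the sampling rule, $(V_n,Z_n)$ has density $f(v)\rho_n(z-v\mid V_{1:n-1},v)$. The substitution $w=z-v$ proves the claim for $n$. All assertions of the lemma follow from the claim. \qed

\subsection{Proof of Lemma~\ref{lem:imp}}
Give round $t$ the label $i$ if its demand is fed to copy $i$, and the label $0$ otherwise. The labels are i.i.d., and label $i\ge1$ has probability $2a_i\ell$. Given all labels, the demands are independent, and those with label $i\ge1$ are uniform on $J_i$. By Lemma~\ref{lem:conv}, given all labels, the $\wt d_t$ are also independent. Those with label $i\geq1$ have density $\ell^{-1}f((x-c_i)/\ell)$, and the others are unchanged. Averaging over the labels shows that the $\wt d_t$ are i.i.d.\ with density \eqref{eq:fake}.

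Let $B_t$ be $\ell$ times the sum of the buffers after round $t$. Then $Y_t=B_0-B_t$. The copies are independent given the labels, so Lemma~\ref{lem:conv} yields
\[
\E[B_t\mid\wt d_{1:t}]=0,\qquad(\E B_t^4)^{1/4}\le2\cdot2^{1/4}\ell\le3\ell\qquad(t\ge0).
\]
This proves the bound on $Y_t$.

The sequence $(\wt d_t)$ is independent of the protocol's own randomness. So the orders, the messages, the upstream actions and the fictitious stocks $\wt z_t$ have the law of an honest run under $\wt\calD$. The true stock is $z_{t+1}=\wt z_{t+1}+Y_t$. By \eqref{eq:loss} and Lemma~\ref{lem:share} applied at $\wt\calD$, the expected loss of Algorithm~\ref{alg:imp} is
\[
\sum_{t<T}\E G(\wt\zeta_t+Y_t)-T\big(\wt K-h_2\E(\wt s_2-\wt X)^+\big)+\order(\sqrt\eta\,T).
\]
By the definition of $R$,
\[
\E G(\wt\zeta_t+Y_t)\le\E G(\wt\zeta_t)+R+\E[G'(\wt\zeta_t)B_0]-\E[G'(\wt\zeta_t)B_t].
\]
The last term vanishes because $\E[B_t\mid\wt d_{1:t}]=0$. The variables $G'(\wt\zeta_t)$ are i.i.d.\ and bounded by $\lambda$, and $\E B_0=0$. So Cauchy--Schwarz gives
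\[
\Big|\sum_{t<T}\E[G'(\wt\zeta_t)B_0]\Big|\le3\ell\cdot\mathrm{Var}\Big(\sum_{t<T}G'(\wt\zeta_t)\Big)^{1/2}\le3\ell\lambda\sqrt T=\order(\sqrt\eta\,T).
\]
The deviation therefore loses at most $(H^*+\Delta+R-\wt K+\order(\sqrt\eta))T$. By Lemma~\ref{lem:share} at $\calD$, the recommended policy loses $(H^*-K+\order(\sqrt\eta))T$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Take $k=16$ and $\beta$ with $\Psi(0)=1$. Use one window, centered at $s=s_2^*$. Fix $a=a_1\in(0,\gamma]$ so small that $\phi\pm a/2\in[\gamma,\Gamma]$ on $[d,D]$. Then $\wt\calD$ satisfies Assumption~\ref{as:1}. We let $\ell\to0$, and the constants below do not depend on $\ell$. By \eqref{eq:fake},
\[
\wt\Phi(x)-\Phi(x)=2a\eps\ell\,\Psi\Big(\frac{x-s}\ell\Big),\qquad\text{so}\qquad
\wt\Phi(s)=\Phi(s)+2a\eps\ell,\quad\|\wt\Phi-\Phi\|_1=\order(\ell^2).
\]

\emph{The levels barely move.} For small $\ell$, either $s_1^*$ lies outside the window or $s_1^*=s$. In both cases $s_1^*-\ell\le\wt s_1\le s_1^*$. Lemma~\ref{lem:stab} gives $\|\wt A-A\|_\infty=\order(\ell^2)$, so $\wt s_1+\wt s_2=S^*+\order(\ell^2)$ by Lemma~\ref{lem:cs}(i). Consequently $\wt s_2\ge s-C_1\ell^2$ for a constant $C_1$. In particular $\wt\calD\in\calF$ for small $\ell$.

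\emph{The gain is of first order.} The map $x\mapsto\E[\wt X\mid\wt X>x]=x+\E(\wt X-x)^+/(1-\wt\Phi(x))$ is nondecreasing. Evaluating it at $s-C_1\ell^2$ gives
\[
\E[\wt X\mid\wt X>\wt s_2]\ge s+\frac{\E(X-s)^+}{1-\Phi(s)-2a\eps\ell}-\order(\ell^2)
\ge\E[X\mid X>s]+2a\eps\ell\,\E(X-s)^+-\order(\ell^2).
\]
The two distributions have the same mean. So \eqref{eq:K} gives $\wt K-K\ge c_0\ell-\order(\ell^2)$, where $c_0=2a\eps h_2\E(X-s)^+>0$.

\emph{The costs are of second order.} By Lemma~\ref{lem:stab}, $\Delta=H(\wt s_1,\wt s_2)-H^*+\order(\ell^2)$. In the formula of Lemma~\ref{lem:cs}(ii), replace $\wt s_1+\wt s_2$ by $S^*$, at a cost of $\order(\ell^2)$. Since $\wt s_1\le s_1^*$, for every $y$,
\[
g(\min\{\wt s_1,y\})-g(\min\{s_1^*,y\})\le g(\wt s_1)-g(s_1^*)\le\lambda\Gamma\ell^2/2.
\]
Thus $\Delta\le\order(\ell^2)$. Also $R\le\frac12\lambda\Gamma\sup_t\E Y_t^2\le18\lambda\Gamma\ell^2$.

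Fix $\ell$ so small that $c=\wt K-K-\Delta-R>0$, and apply Lemma~\ref{lem:imp}. \qed

\subsection{Proof of Theorem~\ref{thm:size}}
In this proof and the next we choose the costs last. Given a distribution on $[1,2]$ satisfying Assumption~\ref{as:1} and levels $s_1,s_2\in(1,2)$, set
\begin{equation}\label{eq:costs}
h_2=\PP(X'\le s_1,\ X+X'>s_1+s_2),\qquad p_1=\Phi(s_1)-h_2,\qquad h_1=1-p_1.
\end{equation}
Then $h_1>h_2>0$, $p_1>0$, $\lambda=1$ and $q=\Phi(s_1)$. By \eqref{eq:A}, $(s_1^*,s_2^*)=(s_1,s_2)$.

Fix $\sigma,\nu\in(0,1/4)$, and let $s_2=3/2$ and $s_1=s_2+\sigma$. Let $\calD=\nu\,\calU+(1-\nu)\calS$, where $\calU$ is uniform on $[1,2]$ and $\calS$ is uniform on $[s_2,s_2+\ell^2]$. Use one window, centered at $s_1$, with $a_1=\nu$ and with $\beta$ as in the previous proof. Then $\wt\calD=\nu\,\wt\calU+(1-\nu)\calS$, where $\wt\calU$ has density $1+2\eps\psi((x-s_1)/\ell)$. Both $\phi$ and $\wt\phi$ lie between $\gamma=\nu/2$ and $\Gamma=2\ell^{-2}$. We first let $\ell\to0$, with constants independent of $\ell$.

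\emph{Agent 2's level crosses the support of $\calS$.} We have $\wt s_1=s_1-\kappa\ell$, where $\kappa\in(0,1)$ solves $\kappa=2\eps\Psi(-\kappa)$. Let $s\in[s_2+\ell^2,s_2+2\ell]$. By \eqref{eq:A}, $\wt A(\wt s_1+s)$ is the probability of
\[
\{\wt X'\le\wt s_1,\ \wt X+\wt X'>\wt s_1+s\}.
\]
This event forces $\wt X>s$, so $\wt X$ cannot come from $\calS$. Two cases remain.
\begin{itemize}
\item Given that $\wt X'$ comes from $\calS$, the event has probability at most $1-q$. At $s=s_2+\ell^2$ the probability is $1-q-\order(\ell^2)$.
\item Given that both variables come from $\wt\calU$, apply Lemma~\ref{lem:stab} to $\calU$ and $\wt\calU$ with quantile level $s_1-1$. For $\calU$, the function in \eqref{eq:A} is $\frac12(s_1+2-S)^2$ when $3\le S\le s_1+2$. So the probability is $\frac18+\frac12(\kappa\ell-s+s_2)+\order(\ell^2)$.
\end{itemize}
The same decomposition for $\calD$ gives $h_2=(1-\nu)(1-q)+\nu^2/8+\order(\ell^2)$; there, the case that $X$ comes from $\calS$ contributes $\order(\ell^2)$. Hence, for small $\ell$,
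\[
\wt A(\wt s_1+s_2+\ell^2)>h_2>\wt A(\wt s_1+s_2+2\ell).
\]
So $s_2+\ell^2<\wt s_2<s_2+2\ell$, and $\wt\calD\in\calF$.

\emph{The gain.} The function $G$ is $1$-Lipschitz, the levels move by $\order(\ell)$, and $\|\wt\Phi-\Phi\|_1=\order(\ell^2)$. So $\Delta$ and $R$ are $\order(\ell)$. As $\ell\to0$,
\[
\E[\wt X\mid\wt X>\wt s_2]\to\frac74,\qquad\E[X\mid X>s_2]\to\frac32+\frac{\nu}{8-4\nu}.
\]
Pass to this limit and expand in $\nu$, writing $r=\frac12-\sigma$. Then $1-q=\nu r$, $h_2=\nu r+\order(\nu^2)$ and $h_1=h_2+1-q=2\nu r+\order(\nu^2)$. By \eqref{eq:K},
\[
c=\wt K-K-\Delta-R=\nu r/4+\order(\nu^2).
\]
On the other hand, $G(y)=h_1(y-\mu)+\E(X'-y)^+$, so
\[
H^*=h_1\sigma+\E\big(X'+(X-s_2)^+-s_1\big)^++\order(\nu^2)=2\nu r\sigma+\nu r^2+\order(\nu^2).
\]
The term $\nu r^2$ comes from the two cases in which exactly one of $X,X'$ is drawn from $\calU$. Thus $c/H^*\to1/(2+4\sigma)$ as $\nu\to0$. Choose $\sigma$, then $\nu$, then $\ell$ small enough, and apply Lemma~\ref{lem:imp}. \qed

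\subsection{Proof of Theorem~\ref{thm:oracle}}
Take an even $k\ge\max\{16,n+1\}$ and an even function $\beta$ with $\beta^{(k-2)}(0)=1$. This fixes $\eps$. The function $\Psi$ is odd, and
\begin{equation}\label{eq:Psi}
\Psi(0)=0,\qquad\int_{-1}^0\Psi=1,\qquad\int_0^1\Psi=-1,\qquad\int_{-1}^0\Psi\psi=\int_0^1\Psi\psi=0.
\end{equation}
Let $s_1=7/4$, $s_2=3/2$ and $M\ge4$. Let $\phi=M$ on the \emph{spike} $\{|x-s_2|\le M^{-2}/2\}$, and $\phi=b=M/(M+1)$ elsewhere on $[1,2]$. Choose the costs by \eqref{eq:costs}. As $M\to\infty$, $\calD$ tends to the uniform law in total variation, so $h_2\to1/8$. Fix $M$ with $2h_2\eps M\ge51$.

Use two windows, with $(c_1,a_1)=(s_1,b)$, $(c_2,a_2)=(s_2,M)$ and $\ell<M^{-2}/2$. Both densities lie between $\gamma=1/4$ and $\Gamma=2M$, and their first $n$ moments agree. Put
\[
\delta(x)=\wt\Phi(x)-\Phi(x)=2\eps\ell\Big[b\,\Psi\Big(\frac{x-s_1}\ell\Big)+M\,\Psi\Big(\frac{x-s_2}\ell\Big)\Big].
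\]

\emph{The three parameters are unchanged.} As $\delta(s_1)=0$, we have $\wt s_1=s_1$. Hence $\wt A(S^*)=\int_{s_2}^2(q-\wt\Phi(S^*-x))\wt\phi(x)\,\mathrm dx$. Expanding, and integrating one term by parts,
\[
\wt A(S^*)-A(S^*)=-\int_{s_2}^2\delta(x)\phi(S^*-x)\,\mathrm dx-\int_{s_2}^2\delta(S^*-x)\phi(x)\,\mathrm dx-\int_{s_2}^2\delta(S^*-x)\delta'(x)\,\mathrm dx .
\]
The map $x\mapsto S^*-x$ exchanges the two windows, and $\phi$ is constant on each. The range of integration contains all of $J_1$ and the right half of $J_2$. By \eqref{eq:Psi}, $J_1$ contributes nothing to any of the three terms. The right half of $J_2$ contributes $2\eps bM\ell^2$, $-2\eps bM\ell^2$ and $0$, respectively. So $\wt A(S^*)=A(S^*)$ and $\wt s_2=s_2$. Since $\delta(s_2)=0$, the ideal coefficient is unchanged too.

\emph{The gain.} We have $\E(\wt X-s_2)^+-\E(X-s_2)^+=-\int_{s_2}^2\delta=2\eps M\ell^2$. By \eqref{eq:K}, $\wt K-K\ge2h_2\eps M\ell^2\ge51\ell^2$.

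\emph{The costs.} Let $Q(x)=h_2(S^*-x)+\bar g(S^*-x)$. Then $\Delta=\E Q(\wt X)-\E Q(X)$, and $Q'$ is $M$-Lipschitz. On each window we may subtract a tangent line from $Q$, since $\psi$ annihilates affine functions. This gives $\Delta=\order(M^2\ell^3)$.

To bound $R$, note that $G''=\phi$ is at most $1$ off the spike and at most $M$ on it. The segment from $\wt\zeta_t$ to $\wt\zeta_t+Y_t$ can meet the spike only on the event
\[
E_t=\{|\wt d_t-s_1|\le M^{-2}\}\cup\{|Y_t|>M^{-2}/2\}.
\]
By Markov's inequality, $\PP(E_t)\le2M^{-2}+(12\ell M^2)^4\le3M^{-2}$ for small $\ell$. Taylor's theorem and Cauchy--Schwarz now give
\[
R\le\sup_t\tfrac12\E\big[Y_t^2(1+M\,\I\{E_t\})\big]\le18\ell^2(1+\sqrt3)\le50\ell^2.
\]
So $\wt K-K-\Delta-R\ge\ell^2-\order(M^2\ell^3)>0$ for small $\ell$, and Lemma~\ref{lem:imp} applies. The announced numbers are the same under $\calD$ and $\wt\calD$, so a protocol that is given them uses the same upstream rule under both. \qed

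\subsection{Proof of Proposition~\ref{prop:two}}
In the first $n=\lceil\sqrt T\rceil$ rounds use $x_t=\omega_t=0$ and recommend $o_t=d_t$. From the empirical distribution of these orders, compute plug-in estimates $\wh s_1\in[d,D]$, $\wh s_2\in[0,D]$ and $\wh\omega\in[0,p_1]$, truncating if necessary. Also compute a minimizer $\wh y\in[2d,2D]$ of the empirical version of $H(\cdot,0)$.

If Agent 1 complies, the empirical versions of $\Phi$, $A$ and $H(\cdot,0)$ converge uniformly by the Glivenko--Cantelli theorem. With Lemma~\ref{lem:cs}(i), this gives $(\wh s_1,\wh s_2,\wh\omega)\to(s_1^*,s_2^*,\omega^*)$ and $H(\wh y,0)\to\min_yH(y,0)$ in probability. It remains to specify the rounds $t>n$.

\emph{$\Err_T$ and $\Reg_{T,2}$} (the pair treated in~\cite{ZCLW}). Use $(y_t,x_t,\omega_t)=(\wh s_1,\wh s_2,\wh\omega)$. Both bounds follow by bounded convergence.

\emph{$\Reg_{T,2}$ and $\PReg_T$.} Keep $x_t=\omega_t=0$ and recommend $y_t=\wh y$. Agent 2 loses nothing. Every policy has $z_{t+1}=y_{t-1}-d_t$, so by \eqref{eq:loss} it loses at least $(T-1)\min_yH(y,0)$. The recommended policy is within $o(T)$ of this.

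\emph{$\Err_T$ and $\PReg_T$.} Use $x_t=\wh s_2$ and recommend $y_t=\wh s_1$, so that $\Err_T=o(T)$. Let $\Sigma_t=\sum_{j\le t}L_{j,2}$. Set $\omega_t=\bar\omega$ if $\Sigma_{t-1}<h_2D(t-1)$, and $\omega_t=0$ otherwise. By induction, $\Sigma_t\le h_2Dt+3D\bar\omega$ under every policy. By Lemma~\ref{lem:cs}(iii), every policy therefore loses at least $(H^*-h_2D)T-\order(1)$.

Under the recommendation the chain loses $H^*T+o(T)$, so it suffices to show $\E\Sigma_T\ge h_2DT-o(T)$. We have $\E(X-s_2^*)^+\ge(1-\Phi(s_2^*))^2/(2\Gamma)$. Lemma~\ref{lem:cs}(i) and the hypothesis on $\bar\omega$ then give $\bar\omega\E(X-s_2^*)^+>h_2D$. With probability tending to one, the same holds at $\wh s_2$. Condition on such a value of $\wh s_2$.

Let $t_0$ be the last round in $[n+1,T]$ with $\Sigma_{t_0}\ge h_2Dt_0$, or $n+1$ if there is none. All later rounds use $\bar\omega$, so
\[
\Sigma_T\ge h_2D(t_0-n-1)+\sum_{t>t_0}\bar\omega(d_t-\wh s_2)^+.
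\]
The variables $\bar\omega(d_t-\wh s_2)^+$, $t>n$, are i.i.d.\ and bounded, with mean above $h_2D$. By Doob's inequality, the largest deviation of their tail sums from the corresponding means is $\order(\sqrt T)$ in expectation. So the conditional mean of $\Sigma_T$ is at least $h_2DT-\order(\sqrt T)$. As $\Sigma_T\ge0$ always, the claim follows. \qed

\section{Auxiliary lemmas}
The first lemma is the decomposition of Clark and Scarf~\cite{CS} for this model.

\begin{lemma}\label{lem:cs}
Under Assumption~\ref{as:1}, the following hold.
\begin{enumerate}
\item[(i)] Equation~\eqref{eq:A} has a unique solution $S^*$, and $A'$ is bounded above by a negative constant near $S^*$. Moreover $1-\Phi(s_2^*)\ge h_2/(h_2+p_1)$, so $s_2^*<D$ and $\omega^*\le p_1$.
\item[(ii)] For all real $s_1,s_2$, with $S=s_1+s_2$,
\[
H(s_1,s_2)=h_2(S-\mu)+\E\,g(\min\{s_1,S-X\})\ge H(s_1^*,s_2^*)=H^*.
\]
\item[(iii)] Whatever the agents do, the conditional mean of $h_2(x_t-o_t)^++G(z_{t+1})$, given everything before $d_t$ is drawn, is at least $H^*$.
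\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $A$ is continuous. It equals $q>h_2/\lambda$ for $S\le2d$ and $0$ for $S\ge s_1^*+D$. In between,
\[
-A'(S)=\int\phi(x)\phi(S-x)\I\{S-x<s_1^*\}\,\mathrm dx\ge\gamma^2\,\big|(d,D)\cap(S-s_1^*,S-d)\big|,
\]
and the right side is positive and continuous in $S$. The event in \eqref{eq:A} at $S^*$ forces $X>s_2^*$, so $h_2/\lambda\le q(1-\Phi(s_2^*))$.

(ii) The identity follows from $(s_2-X)^+=S-X-\min\{s_1,S-X\}$. Let $P(S)=h_2(S-\mu)+\E\bar g(S-X)$. Since $\bar g(y)=\min_{z\le y}g(z)$, we have $H(s_1,s_2)\ge P(S)$, with equality if $s_1=s_1^*$. Finally $P'=h_2-\lambda A$, so $S^*$ minimizes $P$.

(iii) Let $S_t=x_t+y_{t-1}$, which is determined before $d_t$ is drawn. The dynamics give $(x_t-o_t)^+=S_t-d_t-z_{t+1}$, and in particular $z_{t+1}\le S_t-d_t$. Hence
\[
h_2(x_t-o_t)^++G(z_{t+1})=h_2(S_t-d_t)+g(z_{t+1})\ge h_2(S_t-d_t)+\bar g(S_t-d_t).
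\]
The right side has conditional mean $P(S_t)\ge H^*$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\calD,\wt\calD$ have bounded supports and densities at most $\Gamma$. For every Lipschitz function $Q$,
\[
|\E Q(\wt X)-\E Q(X)|\le\mathrm{Lip}(Q)\,\|\wt\Phi-\Phi\|_1.
\]
For any common quantile level $q$, we also have $\|\wt A-A\|_\infty\le2\Gamma\|\wt\Phi-\Phi\|_1$.
\end{lemma}
\begin{proof}
The first bound is integration by parts. For the second, start from $\wt A(S)=\E(q-\wt\Phi(S-\wt X))^+$. Replacing $\wt\Phi$ by $\Phi$ changes it by at most $\Gamma\|\wt\Phi-\Phi\|_1$. Then apply the first bound to the $\Gamma$-Lipschitz function $x\mapsto(q-\Phi(S-x))^+$.
\end{proof}

\end{document}
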